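# Pre-Whitening Can Make Shape-Constrained Functional Regression Inconsistent: Sharp Thresholds and Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone or convex coefficient in function-on-scalar regression is commonly estimated by pre-whitening the response curves and then solving a constrained least squares problem. With Gaussian errors of known covariance, this is restricted maximum likelihood. Its exact first-order behavior is derived here for $n$ curves observed on a grid of mesh $1/m$, for all constraints of the form $\beta^{(k)}\ge0$ with $k\ge1$. When the basis is rich, the estimator is consistent if and only if $m=o(n^{2k})$. At a coefficient satisfying the constraint strictly, it is root-$n$ consistent if and only if $m=O(n^{k-1/2})$, which for monotonicity means $m=O(\sqrt n)$. When the true effect is zero, it reports a spurious effect of nonrandom shape whose size is of order $m^{1/(4k)}$ standard errors, and projection-based confidence intervals have limiting coverage zero. All the limits come from one variational problem. For finite-rank covariances, there are strictly monotone coefficients for which no choice of the Bernstein order, even by an oracle, gives consistency once $m$ exceeds a power of $n$. Inflating the working measurement error variance by an explicit factor removes the bias at coefficients satisfying the constraint strictly.

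## 1 Introduction

Regression with a functional response offers two kinds of information beyond a pointwise fit. The coefficient function may be known to be monotone or convex, and the errors along each curve are correlated. Shape information can be imposed through linear inequalities on Bernstein coefficients (Wang and Ghosh, 2012). Correlation is usually handled by pre-whitening with a covariance estimated by functional principal component analysis (FPCA) (Chen et al., 2016). Ghosal et al. (2022) combined the two in a constrained generalized least squares (GLS) estimator, with the aim of gaining efficiency from both. They gave a consistency theorem and projection-based confidence intervals, and left the theoretical choice of the Bernstein order open. Durbán et al. (2026) use the same two steps with penalized splines.

Constrained GLS is a projection in the whitened norm, so it need not reduce the ordinary squared error. Restricted maximum likelihood improves every linear functional when there are at most two inequalities (Rueda and Salvador, 1995). It can fail badly for the control mean under a tree order (Lee, 1988; Chaudhuri and Perlman, 2005), and such concerns have led to alternative estimators for correlated data (Hwang and Peddada, 1994; Peddada et al., 2005). Closest to our question, Freyberger and Kappenberg (2026) show in fixed dimension that inverse-covariance projection can have greater risk than the unrestricted estimator. They note that nonparametric monotone regression would need an analysis in growing dimension. We know of no earlier result determining the rate or the limit of constrained GLS for densely observed curves.

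In this article, we determine both for function-on-scalar regression. We find that observing each curve more densely eventually makes the estimator worse. This happens with a correct constraint and a known covariance, in models as simple as one with a random intercept and a random slope.

The reason is that a steep increasing function can follow measurement error more closely than a flat one without ceasing to be increasing. Pre-whitening charges little for adding a smooth trend, because a trend resembles the correlated part of the error. The criterion therefore adds a trend in order to fit more noise. As in the problem of Neyman and Scott (1948), many small gains in fit accumulate into a large bias. Meyer and Woodroofe (2000) studied the size of this gain in isotonic regression. We need its exact dependence on the regression function, uniformly over neighborhoods and for every order of constraint.

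Section 2 gives the model and the results. Section 3 evaluates the limits in two scenarios, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Modeling Framework

For $i=1,\dots,n$ and $t_j=j/m$, $j=0,\dots,m$, we observe
$$Y_i(t_j)=\beta_0(t_j)+X_i\beta(t_j)+V_i(t_j)+\sigma z_{ij}.$$
The $V_i$ are independent copies of a centered Gaussian process, the $z_{ij}$ are independent standard normal variables independent of the $V_i$, and $\sigma>0$. The covariate is fixed, with $\sum X_i=0$ and $\sum X_i^2=n$. The pointwise least squares estimator of $\beta$ is
$$y=n^{-1}\sum_iX_iY_i=\beta+n^{-1/2}V+\xi,$$
where $V$ has the law of $V_1$ and $\xi$ has independent $N(0,\sigma^2/n)$ entries. The sample mean curve in a model without covariates has the same form.

Errors are measured on the grid, with $\langle f,g\rangle=m^{-1}\sum_jf(t_j)g(t_j)$ and $\|f\|^2=\langle f,f\rangle$. Thus $\|y-\beta\|=O_P(n^{-1/2})$ for every $m$.

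#### Shape constraints

Fix $k\ge1$. The constraint is $\beta^{(k)}\ge0$, so $k=1$ is monotonicity and $k=2$ is convexity. With $b_j(t,N)=\binom Njt^j(1-t)^{N-j}$ and $\nabla$ the forward difference, the Bernstein sieve of order $N\ge k$ is
$$\mathcal F_N=\Big\{\sum_{j=0}^Na_jb_j(\cdot,N):\ \nabla^ka\ge0\Big\}.$$
Equivalently, $f^{(k)}$ has nonnegative Bernstein coefficients of order $N-k$. These cones increase with $N$. We identify functions with their values on the grid and let $\mathcal F_\infty$ be the closure of $\bigcup_N\mathcal F_N$. For $k=1,2$ this is the usual cone of monotone or convex sequences.

#### The pre-whitened estimator

Given a weight matrix $\hat\Sigma$, the GLS criterion separates into a term for $\beta_0$ and a term for $\beta$. The estimator of Ghosal et al. (2022) is therefore
$$\hat\beta_N=\operatorname*{argmin}_{f\in\mathcal F_N}\ (y-f)^T\hat\Sigma^{-1}(y-f).\tag{1}$$
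When $\hat\Sigma$ is the true covariance, $\hat\beta_\infty$ is the maximum likelihood estimator under the shape constraint.

We describe covariance kernels through bounded linear maps $\Psi:\ell^2\to C^k[0,1]$, written $\Psi\theta=\sum_l\theta_l\psi_l$. The kernel of $\Psi$ is $G(s,t)=\sum_l\psi_l(s)\psi_l(t)$. Its reproducing kernel Hilbert space is $\mathcal H=\Psi\ell^2$, with $\|h\|_{\mathcal H}=\min\{|\theta|:\Psi\theta=h\}$. We use the following conditions.

- **(H1)** $\beta\in C^k[0,1]$, $\beta^{(k)}\ge0$, and $V$ has paths in $C^k[0,1]$.
- **(H2)** $\hat\Sigma=\hat\sigma^2I+(\hat G(t_i,t_j))_{i,j}$, where $\hat G$ is the kernel of a map $\hat\Psi$. In probability, $\hat\sigma\to\sigma$ and $\hat\Psi\to\Psi$ in operator norm, for a compact map $\Psi$.
- **(H3)** Some $\phi=\Psi\theta_0\in\mathcal H$ has $\phi^{(k)}>0$ on $[0,1]$.

*Remark 1:* The true covariance satisfies (H2), since the reproducing kernel space of a Gaussian measure on $C^k[0,1]$ embeds compactly. So does FPCA with a fixed number of components, when the estimated variances converge and the estimated eigenfunctions converge in $C^k$. For $k=1$, (H3) holds whenever there is a random slope. It holds for every $k$ if $\mathcal H$ is dense in $C^k$, or if $\mathcal H=\operatorname{span}(\cos t,\sin t)$, which is the error model simulated by Ghosal et al. (2022).

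### 2.2 Large Sample Behavior of the Constrained Estimator

Let $p=2/(2k+1)$, let $W$ be Brownian motion, and define
$$c_k=\sup_{L>0}\frac1L\,E\sup\Big\{2\int u\,dW-\int u^2:\ u\in C_c^\infty(0,L),\ u^{(k)}\ge-1\Big\}.\tag{2}$$
Appendix A shows that $0<c_k<\infty$ and that $c_1\approx1.992$. Put
$$\mathcal E(g)=c_k\int_0^1\big(g^{(k)}(t)\big)_+^p\,dt .$$
For $g^{(k)}\ge0$ and $x\ge0$, let
$$h_{g,x}=\operatorname{argmin}\big\{\|h\|_{\mathcal H}^2-x\,\mathcal E(g+h):\ h\in\mathcal H,\ (g+h)^{(k)}\ge0\big\}.\tag{3}$$
On the feasible set the criterion is continuous, strictly convex and coercive, so the minimizer exists and is unique. We write $h_*=h_{0,1}$. When $\beta^{(k)}>0$ on $[0,1]$, we also put
$$\dot h(t)=\frac{c_k}{2k+1}\int_0^1\partial_s^kG(s,t)\,\beta^{(k)}(s)^{p-1}\,ds .$$
The size of the bias is governed by
$$\tau=\Big(\frac m{\sigma^2n^{2k}}\Big)^{1/(2k+1)},\qquad s_n=\frac1{\sqrt n}\Big(\frac m{\sigma^2}\Big)^{1/(4k)}=\tau^{(2k+1)/(4k)}.$$

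**Theorem 1.** *Suppose (H1)–(H3) hold. In parts (a)–(c), let $n\to\infty$, $m^{2k}/n\to\infty$ and $N/\max\{(nm)^p,m^{1/k}\}\to\infty$. The value $N=\infty$ is allowed throughout.*

*(a) If $\tau\to0$ and $\beta^{(k)}>0$ on $[0,1]$, then*
$$\|\hat\beta_N-\beta-n^{-1/2}V-\tau\dot h\|=o_P(n^{-1/2}+\tau).\tag{4}$$

*(b) If $\tau\to\tau_0\in[0,\infty)$, then $\|\hat\beta_N-\beta-h_{\beta,\tau_0}\|\to0$ in probability.*

*(c) If $\tau\to\infty$, then $\|s_n^{-1}(\hat\beta_N-\beta)-h_*\|\to0$ in probability.*

*(d) If $\beta$ is a polynomial of degree less than $k$, $m\to\infty$ and $N/m^{1/k}\to\infty$, then the conclusion of (c) holds whatever the behavior of $n$.*

*The functions $\dot h$, $h_*$ and $h_{\beta,\tau_0}$ with $\tau_0>0$ are nonzero. Hence, in the setting of (a)–(c), $\hat\beta_N$ is consistent if and only if $m=o(n^{2k})$. If $\beta^{(k)}>0$, it is root-$n$ consistent if and only if $m=O(n^{k-1/2})$.*

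**Proof:** See Appendix B.

| Constraint | Root-$n$ consistent when $\beta^{(k)}>0$ | Consistent | Squared error at $\beta=0$ |
|---|---|---|---|
| None | always | always | $1/n$ |
| Monotone | iff $m=O(n^{1/2})$ | iff $m=o(n^2)$ | $m^{1/2}/n$ |
| Convex | iff $m=O(n^{3/2})$ | iff $m=o(n^4)$ | $m^{1/4}/n$ |

*Table 1: The pointwise estimator $y$ and the constrained GLS estimator, under the conditions of Theorem 1.*

*Remark 2:* In fixed dimension, a constraint that holds strictly has no asymptotic effect. Here it produces the leading term of the error as soon as $m\gg n^{k-1/2}$. In (b)–(d) the limit is nonrandom, so an independent replication of the study would find the same spurious effect.

### 2.3 Uncertainty Quantification

Algorithm 1 of Ghosal et al. (2022) draws from the normal distribution fitted to the unconstrained estimator, projects each draw in the whitened norm, and reports pointwise percentiles. When the covariance $\Sigma$ is known, this amounts to applying (1) to $y+e^*$, with independent draws $e^*\sim N(0,\Sigma/n)$.

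**Corollary 1.** *In the setting of Theorem 1(d), with known covariance, let the grid points $t_j$ tend to some $t\in(0,1)$ with $h_*(t)\ne0$. At any fixed nominal level, the probability that the interval at $t_j$ contains $\beta(t_j)$ tends to zero. So does the probability that it contains $\hat\beta_N(t_j)$.*

**Proof:** See Appendix B.

### 2.4 Choice of the Bernstein Order

Theorem 1 concerns rich bases, and one might hope that a smaller order avoids the problem. The next result holds simultaneously over the orders. It therefore covers cross-validation and any other selection rule. Let $P_J$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\beta[J]=\int_0^1\beta P_J$.

**Theorem 2.** *Suppose (H1) and (H3) hold, $\hat\Sigma$ is the true covariance, and $\mathcal H$ is a finite-dimensional subspace of $C^\infty[0,1]$.*

*(a) Let $\beta$ be a polynomial of degree less than $k$. For each $A>0$ there is $c>0$ such that, with probability tending to one as $m\to\infty$,*
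$$\sqrt n\,\|\hat\beta_N-\beta\|\ge c\,\frac{\min(N,m^{1/k})^{1/4}}{(\log m)^{5/4}}\qquad\text{for all }m^{1/A}\le N\le\infty .$$

*(b) Suppose that, for some $\alpha>0$, $\max(|\beta[J]|,|\beta[J+1]|)\ge J^{-\alpha}$ for all large $J$. There are $A,c>0$ such that, if $n\to\infty$ and $m\ge n^A$,*
$$P\Big(\inf_{k\le N\le\infty}\|\hat\beta_N-\beta\|\ge c\Big)\to1 .$$
*Moreover, $\|\hat\beta_N-\beta\|\to\infty$ in probability whenever $N\to\infty$.*

**Proof:** See Appendix C.

*Remark 3:* Part (b) applies to $\beta(t)=t^k+(t-\frac12)_+^r$ for any integer $r>k$, because every second Legendre coefficient of this function has exact order $J^{-r-1}$. So $\beta$ can satisfy the constraint strictly and have any prescribed finite number of derivatives. The consistency theorem for functional responses in Ghosal et al. (2022) restricts $N$ but places no upper bound on the number of time points. On an equally spaced grid, such a bound is necessary.

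### 2.5 Tempered Pre-Whitening

The bias arises because the criterion rewards a reduction of the rough residuals too heavily. We can lower this reward by replacing $\hat\sigma^2$ in $\hat\Sigma$ with $\nu\hat\sigma^2$, for a nonrandom $\nu=\nu_n\in[1,\infty]$. The value $\nu=\infty$ means unweighted least squares. Call the resulting estimator $\hat\beta_{N,\nu}$. Freyberger and Kappenberg (2026) search along a similar path of metrics in fixed dimension.

**Theorem 3.** *Suppose (H1)–(H3) hold, $\beta^{(k)}>0$ on $[0,1]$, $n\to\infty$, $m^{2k}/n\to\infty$, $N/(nm)^p\to\infty$ and $\tau/\nu\to0$. Then (4) holds for $\hat\beta_{N,\nu}$, with $\tau/\nu$ in place of $\tau$. In particular,*
$$\|\sqrt n(\hat\beta_{N,\nu}-\beta)-V\|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\sqrt n\,\tau/\nu\to0 .$$

**Proof:** See Appendix B.

*Remark 4:* The limit $V$ is the error of least squares when whole curves are observed without measurement error. The choice $\nu=N=\infty$ needs no tuning. Being a projection in $\|\cdot\|$, it also has error at most $\|y-\beta\|$ for every $\beta$ satisfying the constraint.

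## 3 Illustrative Scenarios

The following values are computed from Theorem 1. They are asymptotic formulas and involve no simulation.

### Scenario A: Random slope, monotone constraint

Let $k=1$ and $V(t)=\zeta_0+\zeta_1(t-\frac12)$, where the coefficients are independent and $\zeta_1$ has standard deviation $\gamma>0$. If $\beta=0$, then $h_*=(c_1\gamma^2/3)^{3/4}(t-\frac12)$. To first order, the fit is a line with slope
$$0.736\,\Big(\frac{m\gamma^2}{\sigma^2}\Big)^{1/4}\frac\gamma{\sqrt n},$$
whereas the unconstrained slope estimate is unbiased with limiting standard error $\gamma/\sqrt n$. For $\gamma=\sigma$ and one measurement per minute over a day, the formula gives about $4.5$ standard errors.

If $\beta(t)=t$ and $\tau\to\tau_0>0$, the fit converges to a line with slope $1+x$, where $x>0$ solves $x(1+x)^{1/3}=c_1\gamma^2\tau_0/3$.

### Scenario B: Random curvature, convex constraint

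Let $k=2$, and add to $V$ an independent term $\zeta_2t^2/2$, where $\zeta_2$ has standard deviation $\gamma$. If $\beta$ is linear, the fit exceeds it, to first order, by
$$n^{-1/2}(m/\sigma^2)^{1/8}(c_2\gamma^2/5)^{5/8}\,t^2/2 .$$
A linear effect is thus reported as an accelerating one.

## 4 Discussion

Shape constraints and pre-whitening do not contribute separate gains in function-on-scalar regression. In dense designs their combination creates a bias, which is described by (3) and can dominate the sampling error. Unweighted projection avoids it.

Our results assume an equally spaced grid, Gaussian measurement errors and a smooth correlated component. They do not cover sign constraints or roughness penalties. They also do not cover the concurrent model, in which the covariate varies along the curve and Ghosal et al. (2022) observed large gains. The exponent $A$ in Theorem 2(b) has not been optimized, and we have not evaluated $c_k$ for $k\ge2$.

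# Supplementary Material

## Appendix A: An Expansion of the Residual Sum of Squares

In this appendix $\xi$ has independent $N(0,m\varepsilon^2)$ entries, so that $\langle\xi,f\rangle\sim N(0,\varepsilon^2\|f\|^2)$. We write $\varepsilon=\delta^{k+1/2}$ and assume
$$m\delta\to\infty,\qquad\delta(\log m)^2\to0.\tag{5}$$
The symbol $\lesssim$ hides constants that do not depend on $m,n,N$ or $\delta$. Put $\omega(t)=t(1-t)$ and $D=m\nabla$. For $f\in C^k$, the entries of $D^kf$ are averages of $f^{(k)}$. Hence $D^kf\ge0$ on $\mathcal F_\infty$.

A *block* $I$ is a set of consecutive grid points, and $|I|=\#I/m$. A subscript $I$ restricts an inner product or norm to $I$. We write $T_I(f)=m^{-1}\sum|D^kf|$ and $\operatorname{var}_I(f)=\sum|\nabla f|$, summing over differences that involve only points of $I$.

**Lemma 1.** *(i) There is a polynomial $\pi$ of degree less than $k$ such that $\max_I|f-\pi|$ and $\operatorname{var}_I(f-\pi)$ are at most $|I|^{k-1}T_I(f)$.*

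*(ii) Let $I^+$ extend $I$ at both ends by a fixed fraction of its length, and let $\#I$ exceed a suitable constant. If $D^kf\ge-a$ on $I^+$, with $a\ge0$, then*
$$T_I(f)\lesssim a|I|+|I|^{1/2-k}\|f\|_{I^+},\qquad\max_I|f|+\operatorname{var}_I(f)\lesssim a|I|^k+|I|^{-1/2}\|f\|_{I^+}.$$

**Proof:** For (i), interpolate $f$ at the first $k$ points of $I$ and sum the $k$th differences repeatedly.

For (ii), take a smooth bump $\chi\ge0$ that equals one on $I$, is supported inside $I^+$, and has $|\chi^{(k)}|\lesssim|I|^{-k}$. Then $T_I(f)\le m^{-1}\sum\chi\,(D^kf+2a)$. Summation by parts and Cauchy–Schwarz give the first bound. The second follows from (i) and $\max_I|\pi|+\operatorname{var}_I(\pi)\lesssim|I|^{-1/2}\|\pi\|_I$. ∎

The next bounds are of a familiar type (Mammen, 1991; Guntuboyina and Sen, 2015).

**Lemma 2.** *(i) For any block $I$,*
$$E\sup\{\langle\xi,f\rangle_I:\ \|f\|_I\le r,\ |I|^{k-1/2}T_I(f)\le R\}\lesssim\varepsilon\big(r+r^{1-1/(2k)}R^{1/(2k)}\big).$$
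*(ii) Let $S_\eta$ be the set of grid points within $\eta\le\frac12$ of $\{0,1\}$. Then*
$$E\sup\{\langle\xi,f\rangle_{S_\eta}:\ \|f\|\le r,\ D^kf\ge-a\}\lesssim\varepsilon\big(r\log m+r^{1-1/(2k)}a^{1/(2k)}\eta^{1/2}\big).$$

**Proof:** (i) Bisect $I$ repeatedly. Let $\Pi_j$ project onto the vectors that are polynomials of degree less than $k$ on each block of generation $j$. The restriction $f_B$ of $(\Pi_{j+1}-\Pi_j)f$ to such a block $B$ lies in a space of dimension at most $k$. By Lemma 1(i),
$$\sum_B\|f_B\|\lesssim R2^{-j(k-1/2)},\qquad\text{and also}\qquad\sum_B\|f_B\|^2\le r^2.$$
Let $\varepsilon\zeta_B$ be the norm of the corresponding component of $\xi$. Then $E(\zeta_B-x)_+^2\lesssim e^{-x^2/4}$ for $x\ge0$. For $j\ge j_0$, use $\zeta_B\le x+(\zeta_B-x)_+$ with $x=j-j_0$. The expected supremum for generation $j$ is at most a constant times
$$\varepsilon\big\{(j-j_0)R2^{-j(k-1/2)}+r2^{j/2}e^{-(j-j_0)^2/8}\big\}.$$
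The part $\Pi_{j_0}f$ contributes at most $\varepsilon r(k2^{j_0})^{1/2}$. Sum over $j$ and take $2^{j_0}\asymp\max\{1,(R/r)^{1/k}\}$.

(ii) Split $S_\eta$ into $O(\log m)$ dyadic blocks $B$, each of length comparable to its distance from the boundary, and $O(1)$ remaining points. The latter contribute $O(\varepsilon r)$. By Lemma 1(ii), part (i) applies to $B$ with $R\lesssim a|B|^{k+1/2}+r$. Now sum over $B$. ∎

**Lemma 3.** *Let $q$ be a polynomial of degree at most $J$, with $J^2/M$ sufficiently small. Its $j$th Bernstein coefficient of order $M$ is $q(j/M)+O(J^2\|q\|_\infty/M)$.*

**Proof:** The Bernstein operator $\mathcal B_M$ preserves the polynomials of degree at most $J$. The classical inequalities $\|\mathcal B_Mq-q\|_\infty\lesssim M^{-1}\|\omega q''\|_\infty$ and $\|\omega q''\|_\infty\lesssim J^2\|q\|_\infty$ (Ditzian and Totik, 1987) give $\|\mathcal B_M-I\|\lesssim J^2/M$ on that space. The coefficients of $q$ are $(\mathcal B_M^{-1}q)(j/M)$, and the Neumann series gives the claim. ∎

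Define
$$Q(\Delta)=2\langle\xi,\Delta\rangle-\|\Delta\|^2,\qquad\Gamma_N(h)=\max_{f\in\mathcal F_N}Q(f-h),\qquad\Phi(a)=\max_{D^k\Delta\ge-a}Q(\Delta).$$
The squared distance from $h+\xi$ to $\mathcal F_N$ equals $\|\xi\|^2-\Gamma_N(h)$, so $\Gamma_N$ is concave and differentiable. If $f$ attains $\Gamma_N(h)$ and $|h^{(k)}|\le a$, the identity $\|\Delta\|^2=4Q(\Delta/2)-2Q(\Delta)$ gives
$$\|f-h\|^2\le4\Phi(a)-2\Gamma_N(h).\tag{6}$$

**Proposition 1.** *We have $0<c_k<\infty$, and $\Phi(a)\le\delta^{2k}\{c_ka^p+o_P(1)\}$ for each $a>0$. For $g\in C^k$ and $\eta>0$, there is a $C^k$-neighborhood $\mathcal U$ of $g$ such that the following hold with probability tending to one.*

*(i) $\sup_{h\in\mathcal U}\Gamma_N(h)\le\delta^{2k}\{\mathcal E(g)+\eta\}$.*

*(ii) $\inf_{h\in\mathcal U}\Gamma_N(h)\ge\delta^{2k}\{\mathcal E(g)-\eta\}$, provided $g^{(k)}>0$ on $[0,1]$ and $N\delta^2\to\infty$.*

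**Proof:** We compare free and compactly supported perturbations, as is done in stochastic homogenization (Dal Maso and Modica, 1986).

**Step 1: Scaling.** Put $\ell=\delta a^{-p}$. The substitution $u(t)=a\ell^k\tilde u(t/\ell)$ turns $2\varepsilon\int u\,dW-\int u^2$ into $\varepsilon^2(2\int\tilde u\,d\tilde W-\int\tilde u^2)$, with $\tilde W$ a Brownian motion. Hence (2) gives
$$E\sup\Big\{2\varepsilon\int u\,dW-\int u^2:\ u\in C_c^\infty(0,x),\ u^{(k)}\ge-a\Big\}\le c_k\,x\,a^p\delta^{2k}.\tag{7}$$

**Step 2: Localization.** For fixed $\kappa\ge1$, let $\mathcal K=\{\Delta:D^k\Delta\ge-a,\ \|\Delta\|\le\kappa\delta^k\}$ and $\Phi_\kappa=\max_{\mathcal K}Q$. By Lemma 2(ii) and (5),
$$E\sup_{\mathcal K}\langle\xi,\Delta\rangle_{S_\eta}\lesssim\kappa\,\delta^{2k}\{\eta^{1/2}+o(1)\}.\tag{8}$$
We use concavity as in Chatterjee (2014). If $\Phi(a)>\Phi_\kappa$, then some $\Delta\in\mathcal K$ has $\|\Delta\|=\kappa\delta^k$ and $Q(\Delta)\ge0$. By (8) with $\eta=\frac12$ and Markov's inequality, this has probability $O(1/\kappa)$. In particular, $\Phi(a)=O_P(\delta^{2k})$.

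By the Gaussian Poincaré inequality, $\Phi_\kappa$ has standard deviation at most $2\varepsilon\kappa\delta^k=o(\delta^{2k})$. For the bound on $\Phi(a)$, it therefore suffices to prove
$$\limsup\delta^{-2k}E\Phi_\kappa\le c_ka^p.\tag{9}$$

**Step 3: Passing to compact support.** Fix a small $\eta>0$. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\eta/2,1-\eta/2]$.

For $\Delta\in\mathcal K$, form the step function equal to $\Delta_j$ on $[t_j,t_j+1/m)$. Convolve it $k$ times with the uniform density on $[-1/m,0]$, and once with a smooth density on that interval. The result $\tilde\Delta$ has $\int\tilde\Delta^2\le\|\Delta\|^2$. Except within $O(1/m)$ of the endpoints, $\tilde\Delta^{(k)}$ is an average of entries of $D^k\Delta$, so it is at least $-a$.

Along any sequence of elements of $\mathcal K$, we have $\tilde\Delta\to0$ in $L^2$. The nondecreasing functions $\tilde\Delta^{(k-1)}(t)+at$ thus converge to $at$ as distributions, and hence locally uniformly on $(0,1)$. By downward induction, $\tilde\Delta^{(i)}\to0$ locally uniformly for all $i<k$. So $u=\chi\tilde\Delta$ satisfies, uniformly over $\mathcal K$,
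$$u\in C_c^\infty(0,1),\qquad u^{(k)}\ge-a-o(1),\qquad\int u^2\le\|\Delta\|^2.$$

Let $\bar u_j$ be the average of $u$ over $[t_j,t_j+1/m]$, and realize $\xi_j$ as $\varepsilon m\{W(t_j+1/m)-W(t_j)\}$. Then $\langle\xi,\bar u\rangle=E(\varepsilon\int u\,dW\mid\xi)$. Jensen's inequality and (7) give
$$E\Phi_\kappa\le c_k\{a+o(1)\}^p\delta^{2k}+2E\sup_{\mathcal K}\langle\xi,\Delta-\bar u\rangle .$$

We have $D^k\bar u\ge-2a$ and $\|\bar u\|\le\kappa\delta^k$. By (8) and the symmetry of $\xi$, the set $S_\eta$ contributes $O(\kappa\delta^{2k}\{\eta^{1/2}+o(1)\})$ to the last term.

On the remaining block $I$, Lemma 1(ii) gives $T_I(\Delta-\bar u)=O(1)$. There $\bar u_j$ is an average of entries $\Delta_i$ with $|i-j|=O(1)$. Cover a slight enlargement of $I$ by $O(1/\delta)$ blocks $B$ of length comparable to $\delta$, with consecutive blocks sharing an endpoint. Lemma 1(ii) gives
$$\|\Delta-\bar u\|_I^2\lesssim\frac1m\sum_B\operatorname{var}_B(\Delta)^2\lesssim\frac1m\sum_B\big(\delta^{2k}+\delta^{-1}\|\Delta\|_{B^+}^2\big)\lesssim\frac{\kappa^2\delta^{2k}}{m\delta}=o(\delta^{2k}).$$
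By Lemma 2(i), $I$ contributes $o(\varepsilon\delta^{k-1/2})=o(\delta^{2k})$. Letting $\eta\downarrow0$ proves (9).

**Step 4: Proof of (i).** On a fixed subinterval of length $x$, Steps 2 and 3 give the same bound multiplied by $x$. Partition $[0,1]$ into finitely many intervals $I$, and let $a_I$ slightly exceed $\max_I(g^{(k)})_+$. For $h$ near $g$ and $f\in\mathcal F_N$, we have $D^k(f-h)\ge-a_I$ on $I$. Thus
$$\sup_{\mathcal U}\Gamma_N\le\delta^{2k}\Big\{c_k\sum_I|I|a_I^p+o_P(1)\Big\}.$$
A fine partition gives (i).

**Step 5: Constructing a perturbation.** Fix $L$ and a finite family $\mathcal S$ of functions admissible in (2). Let $Lc'$ be the expected maximum over $\mathcal S$. By separability and monotone convergence, $c_k$ is the supremum of these numbers $c'$. The choice $\mathcal S=\{0,u\}$ with $u\ne0$ shows that $c_k>0$.

Take a fixed partition into intervals $I$, with constants $a_I>0$, and put $\ell_I=\delta a_I^{-p}$. Pack each $I$ with disjoint cells $(x,x+L\ell_I)$. In each cell choose, among the functions $a_I\ell_I^ku((t-x)/\ell_I)$ with $u\in\mathcal S$, one that maximizes $Q$. Let $\Delta$ be the sum of the chosen functions.

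The contributions of the cells to $Q(\Delta)/\varepsilon^2$ are independent and have bounded variances. Their means tend to $Lc'$ uniformly, because the relevant Gaussian means and covariances are Riemann sums with mesh $O(1/(m\delta))$. Therefore
$$Q(\Delta)=\delta^{2k}\Big\{c'\sum_I|I|a_I^p+o_P(1)\Big\}.\tag{10}$$
Also $\Delta^{(k)}\ge-a_I$ on $I$, and $\|\Delta^{(i)}\|_\infty\lesssim\delta^{k-i}$ for $i\le k+1$. Taking $a_I=1$ and comparing (10) with $\Phi(1)=O_P(\delta^{2k})$ proves $c_k<\infty$.

**Step 6: Proof of (ii).** Take $a_I=\min_Ig^{(k)}-3\eta'>0$, and choose $J$ with $\delta^{-1}\ll J\ll\sqrt N$. For $h\in\mathcal U$, put $f=h+\Delta$. By the simultaneous approximation theorem of Trigub (1962), there is a polynomial $q$ of degree at most $J$ with
$$\|f^{(i)}-q^{(i)}\|_\infty\le C_kJ^{i-k}\sup_{|s-t|\le1/J}|f^{(k)}(s)-f^{(k)}(t)|,\qquad0\le i\le k.$$
The supremum is at most twice the radius of $\mathcal U$, plus $o(1)$. For small $\mathcal U$, the polynomial $q^{(k)}$ is therefore uniformly bounded and at least $\eta'$. Lemma 3 then gives $q\in\mathcal F_N$.

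Uniformly in $h$, we have $\|q-f\|=o(\delta^k)$ and $\|(q-f)^{(k)}\|_\infty=O(1)$. Lemma 2(i) gives $Q(q-h)=Q(\Delta)+o_P(\delta^{2k})$, uniformly in $h$. Now use (10), with $c'$ close to $c_k$, a fine partition and small $\eta'$. ∎

*Remark 5 (the value of $c_1$):* Suppose $g^{(k)}>0$. With $x\xi$ in place of $\xi$, Proposition 1 gives $\delta^{-2k}\Gamma_\infty(g)\to x^{2-p}\mathcal E(g)$. The left side is convex in $x$, so its derivative at $x=1$ converges too. For the maximizer $f$, this says $2\delta^{-2k}\langle\xi,f-g\rangle\to(2-p)\mathcal E(g)$. Hence $\delta^{-2k}\|f-g\|^2\to(1-p)\mathcal E(g)$.

For isotonic regression with $g(t)=t$ and unit error variance, $m^{2/3}\|f-g\|^2\to4^{2/3}E\mathbb C^2$ in probability, where $\mathbb C$ has Chernoff's distribution (Durot, 2007). Since $E\mathbb C^2\approx0.26356$ (Groeneboom and Wellner, 2001), we obtain $c_1=3\cdot4^{2/3}E\mathbb C^2\approx1.992$.

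## Appendix B: Proofs of Theorem 1, Corollary 1 and Theorem 3

The mixed model identity
$$r^T\hat\Sigma^{-1}r=\min_\theta\big\{|\theta|^2+m\hat\sigma^{-2}\|r+\hat\Psi\theta\|^2\big\}$$
shows that $\hat\beta_N$ is the second component of
$$(\hat\theta,\hat\beta_N)=\operatorname*{argmin}_{\theta\in\ell^2,\ f\in\mathcal F_N}\ |\theta|^2+\frac m{\hat\sigma^2}\|y+\hat\Psi\theta-f\|^2.\tag{11}$$

**Proposition 2.** *Let $y=g_n+\xi$, with $\xi$ as in Appendix A and $N\delta^2\to\infty$. Suppose (H3) holds and, in probability, $\hat\Psi\to\Psi$ with $\Psi$ compact, $g_n\to g$ in $C^k$ with $g^{(k)}\ge0$, and $\hat\tau:=m\delta^{2k}/\hat\sigma^2\to\tau_0<\infty$. Then $\hat\Psi\hat\theta\to h_{g,\tau_0}$ in $C^k$ in probability, and*
$$\|\hat\beta_N-g_n-\hat\Psi\hat\theta\|^2=O_P(\delta^{2k}+\hat\sigma^2/m).\tag{12}$$
*If $\tau_0=0$ and $g=\beta$ has $\beta^{(k)}>0$, then $\hat\Psi\hat\theta/\hat\tau\to\dot h$ in probability, and the left side of (12) is $O_P(\delta^{2k})$.*

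**Proof:** Put $L_n(\theta)=\delta^{-2k}\Gamma_N(g_n+\hat\Psi\theta)$ and $L(\theta)=\mathcal E(g+\Psi\theta)$. By (11), $\hat\theta$ minimizes the convex function $M_n(\theta)=|\theta|^2-\hat\tau L_n(\theta)$. Let $\theta_*$ minimize $M(\theta)=|\theta|^2-\tau_0L(\theta)$ subject to $(g+\Psi\theta)^{(k)}\ge0$. Then $\Psi\theta_*=h_{g,\tau_0}$.

The functional $\mathcal E$ is continuous and $C^k$ is separable, so countably many of the neighborhoods in Proposition 1 suffice. Every subsequence therefore has a further subsequence along which the following hold almost surely:

- the convergences assumed in the proposition;
- $\Phi(a)=O(\delta^{2k})$ for each integer $a\ge1$;
- whenever $h_n\to h$ in $C^k$, $\limsup\delta^{-2k}\Gamma_N(h_n)\le\mathcal E(h)$, with convergence to $\mathcal E(h)$ if $h^{(k)}>0$.

We argue along such a subsequence. By (H3), $M_n(\theta_*+x\theta_0)\to M(\theta_*+x\theta_0)$ for each $x>0$. Hence there are $\theta_n'\to\theta_*$ with $M_n(\theta_n')\to M(\theta_*)$. Let $\theta_n$ be the point on the segment from $\theta_n'$ to $\hat\theta$ at distance $\min(1,|\hat\theta-\theta_n'|)$ from $\theta_n'$. By convexity, $M_n(\theta_n)\le M_n(\theta_n')$.

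Pass to any subsequence along which $\theta_n$ converges weakly to some $\theta$. Compactness of $\Psi$ gives $h_n=g_n+\hat\Psi\theta_n\to h=g+\Psi\theta$ in $C^k$. If $\tau_0>0$, then $L_n(\theta_n)$ is bounded below. By (6), the distance from $h_n$ to $\mathcal F_N$ tends to zero, and summation by parts against nonnegative test functions gives $h^{(k)}\ge0$. Thus $M(\theta_*)\le M(\theta)$. This inequality is trivial if $\tau_0=0$. In both cases,
$$\limsup|\theta_n|^2-\tau_0L(\theta)\le M(\theta_*)\le|\theta|^2-\tau_0L(\theta).$$
It follows that $\theta_n\to\theta$ in norm and $\theta=\theta_*$. Therefore $\hat\theta\to\theta_*$. Since $M_n(\hat\theta)$ is bounded above, $\Gamma_N(g_n+\hat\Psi\hat\theta)\ge-C\hat\sigma^2/m$ for a constant $C$, and (6) gives (12).

Now let $\tau_0=0$ and $\beta^{(k)}>0$, so that $\hat\theta\to0$. Proposition 1 and compactness of $\Psi$ show that $L_n\to L$ uniformly on a small ball around zero, in probability. In particular, $L_n(\hat\theta)\ge0$ with probability tending to one, and (6) gives the improved form of (12).

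For small $x>0$, concavity gives, uniformly over unit vectors $e$,
$$L_n'(\hat\theta)\cdot e\ge\frac{L_n(\hat\theta+xe)-L_n(\hat\theta)}x=L'(0)\cdot e+O(x)+o_P(1).$$
Hence the gradients satisfy $L_n'(\hat\theta)\to L'(0)$ in norm. Finally, $\hat\theta=\hat\tau L_n'(\hat\theta)/2$, and differentiating $\mathcal E$ shows that $\Psi L'(0)/2=\dot h$. ∎

**Proof of Theorem 1:** For (a) and (b), take $g_n=\beta+n^{-1/2}V$ and $\delta=\{\sigma^2/(nm)\}^{1/(2k+1)}$. The condition $m^{2k}/n\to\infty$ gives (5) and $\delta^k=o(n^{-1/2})$. Also $N\delta^2\to\infty$ and $\hat\tau/\tau\to1$. Proposition 2 gives both parts.

For (c) and (d), note that (1) is positively homogeneous in $y$ and commutes with adding a polynomial of degree less than $k$. In (d) we may thus assume $\beta=0$. Apply Proposition 2 to $y/s_n$. Now
$$g_n=(\beta+n^{-1/2}V)/s_n\to0,\qquad\delta=(\sigma^2/m)^{1/(2k)},\qquad\hat\tau=\sigma^2/\hat\sigma^2\to1 .$$
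Condition (5) holds and $N\delta^2\to\infty$, so the limit is $h_{0,1}$.

It remains to show that the limits are nonzero. For $g^{(k)}\ge0$ and small $x>0$, we have $\mathcal E(g+x\phi)-\mathcal E(g)\gtrsim x$, while $\|x\phi\|_{\mathcal H}^2=O(x^2)$. So $h_{g,\tau_0}\ne0$ for $\tau_0>0$. Also,
$$\langle\dot h,\phi\rangle_{\mathcal H}=\frac{c_k}{2k+1}\int\phi^{(k)}(\beta^{(k)})^{p-1}>0 .$$
The two equivalences follow by passing to subsequences along which $\tau$ and $\sqrt n\,\tau$ converge in $[0,\infty]$. ∎

**Proof of Corollary 1:** Apply Lemma 1(ii), on arbitrarily short fixed intervals around $t$, to $s_n^{-1}(\hat\beta_N-\beta)-h_*$. Together with Theorem 1(d), it gives $s_n^{-1}(\hat\beta_N-\beta)(t_j)\to h_*(t)$ in probability.

Unconditionally, $y+e^*$ has the law of $y$ with $n/2$ in place of $n$. Each projected draw $\hat\beta^*$ therefore satisfies $s_n^{-1}(\hat\beta^*-\beta)(t_j)\to\sqrt2\,h_*(t)$. By Markov's inequality, the fraction of draws outside any neighborhood of this limit tends to zero in probability. On this scale both endpoints of the interval converge to $\sqrt2\,h_*(t)$, which differs from $0$ and from $h_*(t)$. ∎

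**Proof of Theorem 3:** Repeat the proof of Theorem 1(a) with $\nu\hat\sigma^2$ in place of $\hat\sigma^2$, so that $\hat\tau=(\tau/\nu)\{1+o_P(1)\}$. If $\nu=\infty$, then $\hat\theta=0$, and the result follows directly from Proposition 1(ii) and (6). ∎

## Appendix C: Proof of Theorem 2

We construct polynomials that are nearly orthogonal to both the fit and the residual unless the fit is large, and that are not nearly orthogonal to the data. Their degree is about $\sqrt N$, the resolution of polynomials with nonnegative Bernstein coefficients (Lorentz, 1963). Below, $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

**Step 1: The residual.** We may take $\Psi$ injective on a finite-dimensional space. Put $r=y+\Psi\hat\theta-\hat\beta_N$ and $S=\|y\|+\|\hat\beta_N\|$. Comparison with $(0,0)$ in (11) gives $\|r\|\le\|y\|$, and hence $|\hat\theta|\lesssim\|\Psi\hat\theta\|\lesssim S$. The optimality conditions in (11) give
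$$\langle r,f\rangle\le0\quad(f\in\mathcal F_N),\qquad|\langle r,\phi\rangle|=\frac{\sigma^2}m|\hat\theta\cdot\theta_0|\lesssim\frac Sm .$$

Let $N'\le N$ be finite and large, and let $\phi_{N'}$ be the Legendre series of $\phi$ truncated at degree $N'^{1/3}$. It converges to $\phi$ in $C^k$ faster than any power of $N'$. By Lemma 3, the Bernstein coefficients of $\phi_{N'}^{(k)}$ of order $N'-k$ exceed some $c>0$.

Suppose $v$ has degree at most $N'$, and the corresponding coefficients of $v^{(k)}$ are at most $\Lambda$ in absolute value. Then $\Lambda\phi_{N'}\pm cv\in\mathcal F_N$. So, for each fixed $L$,
$$|\langle r,v\rangle|\lesssim\Lambda\,|\langle r,\phi_{N'}\rangle|\lesssim\Lambda S\,(m^{-1}+N'^{-L}).\tag{13}$$

**Step 2: Bernstein coefficients of Legendre polynomials.** For a polynomial $q$ of degree at most $M$, let $a^M(q)$ be its vector of Bernstein coefficients. Let $e^M(q)_j=(M+1)\int q\,b_j(\cdot,M)$. Derriennic (1981) proved that
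$$\sum_je^M(P_J)_j\,b_j(\cdot,M)=\lambda_{M,J}P_J,\qquad\lambda_{M,J}=\prod_{i=1}^J\frac{M+1-i}{M+1+i},\qquad J\le M.$$
Writing $|\cdot|_2$ for the root mean square of a vector, we deduce
$$|e^M(q)|_2^2=\sum_J\lambda_{M,J}\,q[J]^2,\qquad|a^M(q)|_2^2=\sum_J\lambda_{M,J}^{-1}\,q[J]^2.\tag{14}$$
Expanding the logarithm of the product gives $\lambda_{M,J}\asymp e^{-J^2/M}$ for $J\lesssim M^{2/3}$.

Now let $m^{1/A}\le N\le N_1:=\lfloor m^{1/k}\rfloor$, where we may assume $A>k$. Let $J$ be the largest integer with $J^ke^{J^2/(2N)}\le\sqrt m$. Put $\rho=e^{-J^2/(2N)}$ and $d=\lfloor\min(J,N/J)\rfloor$. Then
$$J^k/\rho\asymp\sqrt m,\qquad\sqrt N\lesssim J\le\min\{\sqrt{N\log m},\,m^{1/(2k)}\},\qquad d\gtrsim\sqrt{N/\log m}.\tag{15}$$

Call $q$ a *band polynomial* if its Legendre indices lie in $[J-C,J+d+C]$, where $C$ depends only on $k$ and may increase from line to line. For these indices and $M=N+O(1)$, the eigenvalues in (14) are comparable to $\rho^2$.

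The Legendre recurrences show that $q\mapsto tq$ and $q\mapsto J^{-1}\omega q'$ map band polynomials to band polynomials, with bounded norm. Consequently, for fixed $i\le l$,
$$(\omega^lq)^{(i)}=J^i\omega^{l-i}q_i,\tag{16}$$
where $q_i$ is a band polynomial, linear in $q$, with $\|q_i\|_2\lesssim\|q\|_2$. We also have
$$\|\omega q\|_\infty+\rho\,|a^M(\omega q)|_\infty+\rho^{-1}|e^M(\omega q)|_\infty\lesssim J^{1/2}\|q\|_2.\tag{17}$$
To see this, use $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ and its discrete analogue, together with (14), (16) and the identities
$$M\nabla a^M(f)=a^{M-1}(f'),\qquad(M+2)\{\nabla e^M(f)\}_j=e^{M+1}(f')_{j+1}.$$

**Step 3: A random test polynomial.** For $q\in\operatorname{span}(P_J,\dots,P_{J+d-1})$, put
$$U=\omega^{2k+3}q,\qquad v=\mathcal Tq=J^{-k}U^{(k)}.$$
By (16), $\|v\|_2\lesssim\|q\|_2$. The grid norm satisfies
$$\big|\|v\|^2-\|v\|_2^2\big|\le2\|v\|_2\|v'\|_2/m\lesssim(J/m)\|q\|_2^2 .$$
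So $\mathcal T$ has bounded norm as a map into the grid space.

If $q$ is one of the $d$ basis polynomials, then $\|U\|_2\gtrsim1$. Indeed, the top Legendre coefficient of $U$ is, up to sign, a product of $4k+6$ recurrence coefficients, each tending to $1/4$. Every band polynomial $f$ satisfies
$$\|f'\|_2^2\ge\int\omega f'^2=\sum_ii(i+1)f[i]^2\gtrsim J^2\|f\|_2^2 .$$
Applying this to $U,\dots,U^{(k-1)}$ gives $\|v\|\gtrsim1$. Hence $\operatorname{tr}(\mathcal T^*\mathcal T)\gtrsim d$.

Restrict $\mathcal T$ to those $q$ for which $v$ is orthogonal, on the grid, to $\beta$, to $\mathcal H$ and to the polynomials of degree less than $k$. This subspace has bounded codimension, so the trace remains of order $d$. With $\mathcal T$ so restricted, choose $q=\mathcal T^*\xi/\varepsilon$, where $\varepsilon=\sigma/\sqrt{nm}$.

This $q$ is centered Gaussian with covariance $\mathcal T^*\mathcal T$. Thus $\|q\|_2^2$ is a sum of independent $\chi_1^2$ variables with bounded weights, whose total is of order $d$. With probability at least $1-e^{-cd}$,
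$$\langle\xi,v\rangle=\varepsilon\|q\|_2^2\gtrsim\varepsilon d.\tag{18}$$

Put $Z=\sqrt{J\log m}$. By (16), (17) and Gaussian tail bounds, with probability at least $1-m^{-2}$,
$$|U|+|v|+J^{-1}|v'|\lesssim Z\omega^{k+1},\qquad|a^{N-k}(v^{(k)})|_\infty\lesssim\frac{ZJ^k}\rho,\qquad\Big|e^{N+k+2}\Big(\frac U{\omega^{k+1}}\Big)\Big|_\infty\lesssim Z\rho.\tag{19}$$
Only $O(m)$ Gaussian variables are involved here. This is because the supremum of a polynomial of degree $O(J)$ is at most twice its maximum over $O(J)$ Chebyshev points.

**Step 4: The fit.** For $f\in C^k$ with $f^{(k)}\ge0$, we first show that
$$\mu(f):=\int\omega^{k+1}f^{(k)}\lesssim\|f\|.\tag{20}$$
We have $(D^kf)_j=m\int f^{(k)}B_j$, where $B_j$ is the B-spline with knots $t_j,\dots,t_{j+k}$ and integral $1/m$. Put $x_j=\omega(t_j)^{k+1}+m^{-k-1}$ for $0\le j\le m-k$, and $x_j=0$ otherwise. Since $\sum_jB_j\gtrsim\min(1,m\omega)^{k-1}$, we have $\omega^{k+1}\lesssim\sum_jx_jB_j$. Hence $\mu(f)\lesssim m^{-1}\sum_jx_j(D^kf)_j$. As $D^kx$ is bounded, summation by parts gives (20).

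By Taylor's formula and the orthogonality of $v$ to polynomials of degree less than $k$,
$$\langle f,v\rangle=\int f^{(k)}K,\qquad K(s)=\frac{\langle(\cdot-s)_+^{k-1},v\rangle}{(k-1)!}.$$
Replacing the grid sum in $K(s)$ by an integral gives $(-1)^kJ^{-k}U(s)$. The error is at most $1/m$ times the variation of the integrand, so it is $O(JZ(1-s)^{k+1}/m)$ by (19). Orthogonality allows us to sum and integrate over $t\le s$ instead, which gives $O(JZs^{k+1}/m)$. Therefore
$$|\langle f,v\rangle|\lesssim J^{-k}\Big|\int f^{(k)}U\Big|+\frac{JZ}m\,\mu(f).$$

If $f\in\mathcal F_N$, then $\omega^{k+1}f^{(k)}$ has nonnegative Bernstein coefficients of order $N+k+2$. The last bound in (19) then gives $|\int f^{(k)}U|\lesssim Z\rho\,\mu(f)$. With (15) and (20), we conclude that
$$|\langle f,v\rangle|\lesssim Zm^{-1/2}\|f\|.\tag{21}$$
When $N=N_1$ we have $\rho\asymp1$. The first bound in (19) then gives (21) for all $f$ with $f^{(k)}\ge0$, and by closure for all $f\in\mathcal F_\infty$.

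**Step 5: Proof of (a).** For $m^{1/A}\le N\le\infty$, use the test polynomial built for $N'=\min(N,N_1)$. Since $V\in\mathcal H$ almost surely, the orthogonality imposed in Step 3 gives
$$\langle\xi,v\rangle=\langle\hat\beta_N,v\rangle+\langle r,v\rangle .$$
By (21), the first term on the right is $O(Zm^{-1/2}S)$. So is the second, by (13) with $L=A$ and $\Lambda\lesssim Z\sqrt m$. Combining these bounds with (15) and (18), we obtain
$$\|\hat\beta_N\|+\|y\|\gtrsim\frac d{Z\sqrt n}\gtrsim\frac{\min(N,m^{1/k})^{1/4}}{\sqrt n\,(\log m)^{5/4}}.\tag{22}$$
At most $m$ test polynomials are used. So, with probability tending to one, (22) holds for all these $N$ simultaneously. This is true for any $\beta$ satisfying (H1). In part (a) we may assume $\beta=0$, and then $\|y\|=O_P(n^{-1/2})$ is negligible in (22).

**Step 6: Proof of (b).** In this step, exponents denoted by $C$ depend only on $k$. Fix $L\ge k+1$, and consider $N_0\le N\le m^{1/(3L)}$, with $N_0$ a large constant. Choose $J=\sqrt{2LN\log N}+O(1)$ with $|\beta[J]|\ge N^{-\alpha}$. Then $\lambda_{N,J}\asymp N^{-2L}$. We take the inner product of $P_J$ with the identity
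$$\beta=\hat\beta_N+r-(\Psi\hat\theta+n^{-1/2}V)-\xi .$$

*The fit.* Since $m\ge N^6$, Markov's inequality for polynomials and $\|f\|_\infty\le(N+1)\|f\|_2$ give $\|f\|_{C^k}\lesssim N^C\|f\|$ for every $f$ of degree at most $N$. For $f\in\mathcal F_N$, the sequence $\nabla^{k-1}a^N(f)$ is monotone. Its end values, and the initial differences of lower order, are bounded by derivatives of $f$ at $0$ and $1$. Hence $|a^N(f)|_\infty\lesssim N^C\|f\|$. By (14),
$$\Big|\int fP_J\Big|\le|a^N(f)|_2\,|e^N(P_J)|_2\lesssim N^{C-L}\|f\| .$$
The Riemann sum error is $O(N^C\|f\|/m)$. So $|\langle\hat\beta_N,P_J\rangle|\lesssim N^{C-L}S$.

*The residual.* By (14), $|a^{N-k}(P_J^{(k)})|_\infty\lesssim N^{C+L}$. Inequality (13), with $2L$ in place of $L$, gives $|\langle r,P_J\rangle|\lesssim N^{C-L}S$.

*The remaining terms.* The Legendre coefficients of a basis of $\mathcal H$ decay faster than any power. With probability tending to one, $n^{-1/2}\|V\|_{\mathcal H}\le1$, and then the term in $\mathcal H$ contributes $O(N^{C-L}(S+1))$. Also with probability tending to one, $|\langle\xi,P_J\rangle|\le m^{-1/3}\le N^{-L}$ for all the $N$ considered. Finally, $\langle\beta,P_J\rangle=\beta[J]+O(N^C/m)$.

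Altogether, $N^{-\alpha}\lesssim N^{C-L}(S+1)$. Taking $L\ge C+\alpha+1$ gives
$$\|\hat\beta_N\|+\|y\|+1\gtrsim N\qquad\text{for all }N_0\le N\le m^{1/(3L)}.\tag{23}$$

For $N\ge m^{1/(3L)}$ we use (22), whose right side tends to infinity uniformly if $m\ge n^{9L}$. With probability tending to one, $\|y\|\le\|\beta\|_\infty+1$. Thus (22) and (23) prove divergence whenever $N\to\infty$. After increasing $N_0$, they also give $\|\hat\beta_N-\beta\|\ge1$ for all $N\ge N_0$.

For $N<N_0$, the error is at least the grid distance from $\beta$ to the polynomials of degree less than $N_0$. This distance has a positive limit, because $\beta$ is not a polynomial. Part (b) follows with $A=9L$. ∎
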